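# When One Tariff Is Optimal for Every Discovery Process: Pricing AutoML for Buyers with Linear Values

Claude

*Autonomous unpublished manuscript*

## Abstract

An AutoML platform sells a search with an uncertain outcome, and it can charge for compute, for model performance, or for both. Han et al. bill compute at cost and fit a price curve for performance to an estimated Markov model of the search. We determine when the platform can do without any such model. Our buyer knows the discovery process of her own task and values metric $q$ at $\theta q$, where the private slope $\theta$ is drawn from a known prior, independently of the process. We introduce *ratchet tariffs*, which let her move at any time, but irreversibly, toward paying less for compute and more for improvement. If the prior's monopoly price is concave in marginal cost, one explicit ratchet tariff earns, on every finite discovery process, exactly the profit of the best dynamic mechanism designed for that process. The condition is also necessary, even for randomized interactive mechanisms. For every bounded prior, a lottery over ratchet tariffs comes within a factor $e$ of the best worst-case ratio of any mechanism that does not know the process and never pays the buyer. Without linear values, no positive ratio is possible in general, even with two buyer types.

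## 1 Introduction

A platform that searches for data and models on a customer's behalf spends compute with certainty and produces quality by chance. Cloud providers usually charge for the compute. Han et al. [1] propose a marketplace that charges mainly for the quality. Their platform posts a price curve over performance metrics, bills compute at cost, and lets the buyer stop the search when she likes.

To choose the curve, they model the search as a Markov chain, sample its trajectories, and solve a mixed integer program that treats the discovery cost as negligible. This leaves two difficulties. First, the best price curve can be far from the best mechanism once discovery is costly. Second, the chain is a property of the task. A buyer who has worked with her own data may know her prospects much better than the platform does, and she has no reason to describe them honestly. We therefore ask: *can a platform that knows nothing about the discovery process earn as much as one that knows it exactly?*

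We answer this question for buyers with linear values. A buyer values metric $q$ at $\theta q$, her type $\theta$ has a known prior $\mu$ that does not depend on her task, and she knows her task's process. Let $p^*(k)$ be the price that a monopolist facing $\mu$ would charge at marginal cost $k$. **The answer is yes if and only if $p^*$ is concave** (Theorems 4.5 and 4.6). Uniform, exponential, Lomax and heavy-tailed Weibull priors all qualify.

The mechanism is a *ratchet tariff*. The platform posts a list of plans, each with one rate for improvement and one for compute. During the search the buyer may switch to a plan with cheaper compute, but she may never switch back. When $p^*$ is concave, this tariff has four properties:

i) It is exactly optimal among all dynamic mechanisms, including those that know the process, charge entry fees, randomize, or hide results.

ii) It is optimal for every finite process and every positive compute cost at once. The process need not be Markov, and the buyer may receive private signals during the search.

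iii) Its plans are the tangent lines of $p^*$, so it needs no sampled trajectories.

iv) It keeps the interface of [1]. The buyer sees every metric, controls the stopping time, and need not buy a model.

Ratchet tariffs remain close to the best possible when concavity fails. For every bounded prior, a lottery over them is within a factor $e$ of the best worst-case ratio of any mechanism that does not know the process and never pays the buyer (Theorem 5.1). If the highest type has probability $d$, a simple lottery earns a $1/(1+\ln(1/d))$ fraction of the informed optimum, which is asymptotically tight in the worst case (Theorem 6.2). Finally, the arbitrary valuations allowed in [1] admit no positive guarantee in general (Proposition 6.3).

## 2 Related Work

**Pricing ML services and search.** Following [1], Bernasconi et al. [2] and Iyer et al. [3] study menus for a service with a random outcome, where the provider takes one action with a known outcome distribution. Chawla et al. [4] approximate optimal inspection prices for Pandora's boxes with commonly known distributions. Velasevic et al. [5] design contracts against provider moral hazard that are robust to the client's stopping rule. We instead screen a buyer whose private information includes an entire stochastic process.

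**Screening with observable outcomes.** Our informed benchmark follows from the methods of Mussa and Rosen [6] and Myerson [7]. Menus of linear cost-sharing contracts, chosen once, go back to Laffont and Tirole [8]. Demand curves with affine $p^*$ are classical [9], and Wang and Wright [10] use them to explain affine platform fees. Board [11] sells options with contingent payments, and Eső and Szentes [12] show in an auction setting that new information obtained after contracting earns no rent. In both papers the seller knows how information will evolve. Gomes et al. [13] characterize when private information about exploration has no value in a two-armed model of financial contracting.

**Pricing with an informed buyer.** The closest work is by Tang, Tao and Wang [14]. Their seller conditions payment on a sample from a value distribution known to the buyer. Letting her pick the cheapest of several schedules implements concave pricing policies. For a search with one step, our concavity condition is the same phenomenon applied to cost. Our contribution is the dynamic problem, in which the buyer adapts both her plan and her stopping time, and the relevant marginal cost includes the option value of future discoveries. Bergemann et al. [15] study competitive ratios when the unknown object is the type distribution.

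**Optimal stopping.** Our decomposition of a process into stages is a form of Weber's prevailing-charge argument for the Gittins index [16]. Slicing a monotone control into stopping times is a standard idea in singular control [17, 18]. We use these tools to show that the ratchet makes the buyer reveal her index.

## 3 Process-Free AutoML Market Architecture

**Basic setup.** A *discovery process* $P$ consists of:

- a finite probability space, in which every outcome has positive probability;
- a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ with $\mathcal F_0$ trivial;
- adapted metrics $q_1,\dots,q_T\in[0,1]$;
- a cost $c>0$ that the platform incurs for each step.

The field $\mathcal F_t$ contains the first $t$ metrics and any private signals of the buyer. We write $M_t=\max\{0,q_1,\dots,q_t\}$ for the best metric so far and $g_t=M_t-M_{t-1}$ for the improvement at step $t$. The time-dependent Markov chains of [1] are a special case.

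**Modeling buyer preferences.** The buyer is risk neutral, knows $P$, and values a model of metric $q$ at $\theta q$. By relabeling the metric, this covers values $\theta v(q)$ for any known bounded $v\ge0$. Her type $\theta\ge0$ is private and independent of the process. Its prior $\mu$ has a finite positive mean.

Let $\bar\theta\in(0,\infty]$ be the top of the support of $\mu$, and define
$$D(p)=\Pr[\theta\ge p],\qquad \pi(p,k)=(p-k)_+D(p),\qquad \Pi(k)=\max_p\pi(p,k).$$
With $\pi(\infty,k)=0$, the function $\pi(\cdot,k)$ is upper semicontinuous on $[0,\infty]$, so the maximum exists. For $0<k<\bar\theta$ the maximum is positive, and we call a maximizer a *monopoly price* at cost $k$.

**Interaction protocol.** The platform commits to a mechanism for one run of the process. The mechanism may exchange messages, randomize, and decide what to reveal and when to stop. It then delivers one of the models found, or nothing, and collects a payment, which may be negative. The buyer may decline at the outset.

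Each buyer strategy thus induces a randomized stopping time $\tau$, a delivered metric $Z\le M_\tau$, and an integrable payment $X$. She maximizes $\mathbb E[\theta Z-X]$, and the platform's profit is $\mathbb E[X-c\tau]$ averaged over $\mu$. We consider measurable mechanisms in which every $\theta\ge0$ has a best response. Among best responses, the buyer follows the platform's recommendation. Remark A.1 removes this convention for ratchet tariffs when $\mu$ has no atoms.

**The optimal pricing problem.** An *informed* mechanism may depend on $P$ and observe $\mathcal F_t$ after step $t$. Let $\mathrm{OPT}(P)$ be the highest profit of an informed mechanism. A *process-free* mechanism may depend on $\mu$, $c$, $T$, the messages and the realized metrics, but not otherwise on $P$.

**Key challenges.** We must (1) determine $\mathrm{OPT}(P)$, (2) attain it without knowing $P$ whenever that is possible, and (3) find what can be guaranteed otherwise.

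## 4 Finding the Optimal Tariff

**The marginal cost of quality.** Consider someone who values quality at $\kappa$ per unit and pays the true cost of compute. Her stopping problem is
$$S_\kappa(\tau)=\mathbb E[\kappa M_\tau-c\tau],\qquad U(\kappa)=\max_\tau S_\kappa(\tau).$$
She searches longer as $\kappa$ grows, and this divides the process into stages.

**Proposition 4.1.** *For every process there are stopping times $0=\sigma_0\le\dots\le\sigma_N$, indices $0<k_1<\dots<k_N$, and weights $w_j>0$ with $\sum_jw_j=\mathbb E M_T$, such that*
$$\mathbb E[M_{\sigma_j}-M_{\sigma_{j-1}}]=w_j,\qquad c\,\mathbb E[\sigma_j-\sigma_{j-1}]=k_jw_j,\tag{1}$$
$$U(\kappa)=\sum_jw_j(\kappa-k_j)_+\quad\text{for all }\kappa\ge0.\tag{2}$$

*Stage $j$* consists of the steps $\sigma_{j-1}<t\le\sigma_j$. It yields $w_j$ units of expected quality at cost $k_j$ per unit. An informed platform can do no better than to sell each stage at its own monopoly price.

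**Proposition 4.2.** *For every prior and every process, $\mathrm{OPT}(P)=\sum_jw_j\Pi(k_j)$.*

**Charging for stages that the platform cannot see.** A process-free platform knows neither the indices nor where the stages begin. The following tariff leaves both to the buyer.

**Definition 4.3 (Ratchet tariff).** A *price rule* is a concave function $\rho:(0,\infty)\to[0,\infty)$ with $\rho(k)\ge\min\{k,\bar\theta\}$. Its ratchet tariff has one plan for each *level* $\ell>0$, with rates
$$b(\ell)=\rho'_+(\ell),\qquad a(\ell)=\rho(\ell)-\ell\,b(\ell).$$
Before step $t$, the buyer either stops or picks a level $\ell_t$ at least as high as her previous one. She pays $b(\ell_t)\,c$ for the step, and $a(\ell_t)\,g_t$ is added to a running model price that starts at zero. After stopping, she may buy any model at the running price recorded when it was found, or buy nothing.

A nonnegative concave function on $(0,\infty)$ is nondecreasing, so both rates are nonnegative. As the level rises, $b$ weakly falls and $a$ weakly rises.

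**Theorem 4.4.** *Fix a price rule $\rho$ and a process. For each type $\theta\le\bar\theta$, it is a best response to run stage $j$ at level $k_j$ as long as $\theta\ge\max\{\rho(k_j),k_j\}$, and then to buy the best model. The resulting profit is*
$$\sum_jw_j\,\pi\big(\rho(k_j),k_j\big).$$

The proofs for this section are in Appendix A. The central observation is that, for every $\beta$, the steps with compute rate above $\beta$ form an initial segment of the search. Any strategy therefore decomposes into a continuum of stopping times, each of which is bounded by (2).

The one-way restriction matters. Suppose that a setup step yields nothing and the next step yields a good model. If the buyer could switch freely, she would run the setup step at a high level, where compute is cheap, and return to a low level before the improvement arrives. Forbidding all switches does not work either, because one tangent cannot match a strictly concave $\rho$ at several indices.

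**The optimal tariff.** We say that $\mu$ has *concave monopoly prices* if some selection $p^*(k)$ of monopoly prices is concave on $(0,\bar\theta)$. If $\bar\theta$ is finite, set $p^*(k)=\bar\theta$ for $k\ge\bar\theta$. Monopoly prices are nondecreasing in $k$ (Appendix A.2) and satisfy $k<p^*(k)\le\bar\theta$, so this extension is a price rule. Proposition 4.2 and Theorem 4.4 now give our main result.

**Theorem 4.5.** *If $\mu$ has concave monopoly prices, the ratchet tariff of $p^*$ earns exactly $\mathrm{OPT}(P)$ on every discovery process $P$.*

In particular, suppose that the buyer privately knows both $\theta$ and $P$, and that $P$ is drawn independently of $\theta$. The same tariff is then Bayesian optimal for every distribution over processes.

Convex virtual values are a sufficient condition. Suppose that $\mu$ has a positive continuous density $f$ on $(0,\bar\theta)$ and that $\varphi(\theta)=\theta-D(\theta)/f(\theta)$ is convex. A monopoly price solves $\varphi(p)=k$. Since $\varphi$ is convex and lies below $k$ near zero, the solution is unique and equals $\max\{p:\varphi(p)\le k\}$, which is concave in $k$. This covers truncated exponential priors and all Weibull priors of shape at most one.

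The table gives the plans at levels $\ell<\bar\theta$ for several priors. In the last row, $r=\sqrt{1+\ell}$.

| Prior | $p^*(k)$ | Performance rate $a$ | Compute rate $b$ |
|---|---|---|---|
| Point mass at $\theta_0$ | $\theta_0$ | $\theta_0$ | $0$ |
| Uniform on $[0,1]$ | $(1+k)/2$ | $1/2$ | $1/2$ |
| Exponential with mean $m$ | $m+k$ | $m$ | $1$ |
| Lomax, $D(p)=(1+p)^{-\alpha}$, $\alpha>1$ | $\frac{1+\alpha k}{\alpha-1}$ | $\frac1{\alpha-1}$ | $\frac\alpha{\alpha-1}$ |
| Weibull, $D(p)=e^{-\sqrt p}$ | $(1+\sqrt{1+k})^2$ | $2+r+1/r$ | $1+1/r$ |

Thus the design of [1], with a linear price curve, is optimal among all mechanisms for exponential priors. Our tariff subsidizes compute for the uniform prior and marks it up for the two heavy-tailed priors.

**Concavity is necessary.** For $k\ge c$, let the *trial* $B_k$ be the one-step process in which $q_1=1$ with probability $c/k$ and $q_1=0$ otherwise. It has a single stage, with index $k$ and weight $c/k$.

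**Theorem 4.6.** *If $\mu$ does not have concave monopoly prices, there are $\varepsilon>0$ and three trials with a common cost $c$ such that every process-free mechanism earns at most $\mathrm{OPT}-\varepsilon$ on one of them.*

Trajectories sampled from a population of tasks do not remove this loss. The middle trial has the same trajectory distribution as a mixture of the other two, with some weights $\lambda$ and $1-\lambda$. No number of trajectories distinguishes a market of middle tasks from a market with this mixture of tasks. Any mechanism chosen from such samples therefore loses at least $\varepsilon\min\{\lambda,1-\lambda\}$ per buyer in one of the two markets.

## 5 Relaxing the Assumptions on the Prior

In this section $\mu$ has bounded support, and we choose the unit of money so that $\bar\theta=1$. Let $\mathcal R$ be the set of concave functions on $(0,1]$ with $k\le\rho(k)\le1$, extended by $\rho(k)=1$ for $k>1$. Each is a price rule. A *lottery* over mechanisms is drawn and announced before the buyer decides whether to enter. The proofs are in Appendix B.

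**Priors without concave monopoly prices.** When the informed optimum is out of reach, we ask for the largest fraction of it that can be guaranteed. The next theorem shows that trials determine this fraction up to a constant, and that ratchet tariffs attain it up to the same constant.

**Theorem 5.1.** *Let $\bar\theta=1$ and $\gamma>0$. Suppose that for every $c\in(0,1)$, some process-free mechanism with nonnegative payments earns at least $\gamma\,\mathrm{OPT}$ on all trials with cost $c$.*

*(a) A single lottery over ratchet tariffs earns at least $(\gamma/e)\,\mathrm{OPT}(P)$ on every process $P$.*

*(b) If the given mechanisms are lotteries over deterministic mechanisms, the conclusion holds with $\gamma$ in place of $\gamma/e$.*

Part (b) covers price curves, compute markups, entry fees and history-dependent prices. Part (a) also allows randomness that is resolved after the buyer commits. The random prices implicit in such a mechanism need not be concave in $k$. We recover concave price rules from sublevel sets of the buyer's utility, and lose the factor $e$ in doing so.

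**The cost of estimation error.** A ratchet tariff does not use the process, so only the prior must be estimated. For a distribution $\nu$ on $[0,1]$, define $\pi_\nu$ and $\Pi_\nu$ as before, and let
$$R_\nu(\rho)=\sup_{0<k\le1}\big[\Pi_\nu(k)-\pi_\nu(\rho(k),k)\big].$$

**Proposition 5.2.** *Let $\mu$ have concave monopoly prices and $\bar\theta=1$. Let $\hat\mu$ be a distribution on $[0,1]$ whose demand curve satisfies $\sup_p|\hat D(p)-D(p)|\le\varepsilon$. Then $R_{\hat\mu}$ has a minimizer in $\mathcal R$, and the ratchet tariff of any minimizer earns at least $\mathrm{OPT}(P)-4\varepsilon$ on every process.*

## 6 Evaluation

Our evaluation is analytical. The proofs are in Appendix C.

**RQ1: How does the tariff compare with a price curve?** The gap can be unbounded, even if the curve is tailored to the process. The example adapts the equal-revenue construction for linear contracts [19].

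**Proposition 6.1.** *Let $\mu$ be the point mass at $1$. For every $T\ge2$ there is a two-state Markov process of horizon $T$ on which every price curve, with compute billed at cost, earns at most $4/\ln T$ times the profit of the tariff in Theorem 4.5.*

**RQ2: How much does an unknown process cost when types are discrete?** Han et al. use finitely many types, and such priors typically lack concave monopoly prices. The worst-case loss is logarithmic in the probability of the highest type. The positive part below uses the log-uniform randomization familiar from robust pricing [20].

**Theorem 6.2.** *(a) If $\bar\theta=1$ and $\mu(\{1\})=d>0$, a lottery over single-plan tariffs earns at least $\mathrm{OPT}(P)/(1+\ln(1/d))$ on every process.*

*(b) Let $\mu$ put mass $1-d$ on $1/2$ and mass $d$ on $1$. If a process-free mechanism earns at least $\gamma\,\mathrm{OPT}$ on every trial with $c=1/4$, then $\gamma\le(1+o(1))/\ln(1/d)$ as $d\to0$.*

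**RQ3: Can valuations be arbitrary?** They cannot. For this question only, each type has its own value for each metric, as in [1].

**Proposition 6.3.** *There is a market with three metrics, a fixed cost $c$, and two equally likely types with increasing valuations, in which no process-free mechanism guarantees a positive fraction of $\mathrm{OPT}$ on all one-step processes.*

## 7 Conclusion

For buyers who have linear values and know their own discovery process, the platform can dispense with a model of that process exactly when monopoly prices are concave. A posted ratchet tariff is then the optimal dynamic mechanism. For other bounded priors, lotteries over these tariffs are within a factor $e$ of the best process-free guarantee with nonnegative payments. We do not know whether any loss is necessary in that comparison. Buyers who misjudge their process, and values that are correlated with the task, also remain open.

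## A Omitted Proofs from Section 4

Throughout, $W=\mathbb E M_T\le1$.

### A.1 Proof of Proposition 4.1

There are finitely many stopping times, and any two satisfy
$$S_\kappa(\tau\vee\sigma)+S_\kappa(\tau\wedge\sigma)=S_\kappa(\tau)+S_\kappa(\sigma).$$
Hence $S_\kappa$ has a largest maximizer $\tau_\kappa$. For $\kappa<\kappa'$, monotonicity of $M$ gives
$$\begin{aligned}
S_{\kappa'}(\tau_\kappa\vee\tau_{\kappa'})-S_{\kappa'}(\tau_{\kappa'})&=S_{\kappa'}(\tau_\kappa)-S_{\kappa'}(\tau_\kappa\wedge\tau_{\kappa'})\\
&\ge S_\kappa(\tau_\kappa)-S_\kappa(\tau_\kappa\wedge\tau_{\kappa'})\ge0.
\end{aligned}$$
So $\tau_\kappa\le\tau_{\kappa'}$, and $\kappa\mapsto\tau_\kappa$ is a step function. Its one-sided limits at $\kappa$ maximize $S_\kappa$ by continuity. Since $\tau_\kappa$ is the largest maximizer, the step function is right-continuous. Also $\tau_0=0$, because $c>0$.

Let $0<k_1<\dots<k_N$ be the jump points, let $\sigma_j=\tau_{k_j}$, and define $w_j$ by the first equation in (1). Both $\sigma_{j-1}$ and $\sigma_j$ maximize $S_{k_j}$, which gives the second equation. They are distinct, so $w_j>0$. Summing (1) over the stages with $k_j\le\kappa$ gives (2). Finally, $\sigma_N$ is optimal for all large $\kappa$. It therefore maximizes $\mathbb E M_\tau$, and $\sum_jw_j=W$. ∎

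### A.2 Proof of Proposition 4.2

**Monopoly prices are monotone.** Let $p$ and $p'$ be monopoly prices at $k<k'<\bar\theta$. Adding the two optimality inequalities gives $(k'-k)(D(p)-D(p'))\ge0$. If $p>p'$, then $D(p)=D(p')>0$, and $p$ would be strictly better than $p'$ at cost $k'$. Hence $p\le p'$.

**Lower bound.** Choose a monopoly price $p_j$ for each $k_j<\bar\theta$. For each $J$ with $k_J<\bar\theta$, offer to run until $\sigma_J$ and deliver the best model for the fee $\sum_{j\le J}w_jp_j$. The $p_j$ are nondecreasing, so type $\theta$ optimally buys exactly the stages with $p_j\le\theta$. The profit is $\sum_jw_j\Pi(k_j)$, since $\Pi(k)=0$ for $k\ge\bar\theta$.

**Upper bound.** Fix any mechanism. Let $V(\theta)\ge0$ be the buyer's optimal utility, and let $z(\theta)\in[0,W]$ be the expected metric that she receives. The function $V$ is convex and $W$-Lipschitz, and $z(\theta)$ is a subgradient, so $z$ is nondecreasing.

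For $s\in(0,W]$, put $p(s)=\inf\{\theta:z(\theta)\ge s\}\in[0,\infty]$. Applying Fubini's theorem to $V(\theta)-V(0)=\int_0^\theta z$ gives
$$V(\theta)=V(0)+\int_0^W(\theta-p(s))_+\,ds=V(0)+\int_0^{z(\theta)}(\theta-p(s))\,ds.\tag{3}$$
Type $\theta$ therefore pays $\int_0^{z(\theta)}p(s)\,ds-V(0)$ in expectation.

Let $k(s)=k_j$ for $s\in(\sum_{i<j}w_i,\sum_{i\le j}w_i]$. Suppose that a strategy delivers expected metric $z>0$, and take $\kappa=k(z)$. A randomized stopping time is a mixture of stopping times, so (2) gives
$$c\,\mathbb E\tau\ge\kappa z-U(\kappa)=\int_0^zk(s)\,ds.$$
Subtract this cost from the payment and average over $\theta$. Since $\Pr[z(\theta)\ge s]\le D(p(s))$, we obtain
$$\text{profit}\le-V(0)+\int_0^W\pi\big(p(s),k(s)\big)\,ds.\tag{4}$$
The right side is at most $\sum_jw_j\Pi(k_j)$. ∎

### A.3 Proof of Theorem 4.4

**An upper bound on the buyer's utility.** Fix $\theta\ge0$. For $b\ge0$, define
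$$A(b)=\inf_{k>0}\big[(\theta-\rho(k))_++bk\big].$$
This function takes values in $[0,\theta]$ and is concave and nondecreasing. As an infimum of affine functions it is upper semicontinuous, so it is also continuous at $0$. Hence
$$A(b)=A(0)+\int_0^b\kappa(\beta)\,d\beta$$
for a nonnegative nonincreasing function $\kappa$.

Concavity of $\rho$ gives $\rho(k)\le a(\ell)+b(\ell)k$ for all $k$ and $\ell$. Together with $A\ge0$, this yields
$$A(b(\ell))\ge(\theta-a(\ell))_+.\tag{5}$$

It suffices to bound pure strategies. Take one with stopping time $\tau$ and levels $\ell_t$. Put $b_t=b(\ell_t)$ for $t\le\tau$, and $b_t=0$ afterward. Then $b_t$ is $\mathcal F_{t-1}$-measurable, and the ratchet makes it nonincreasing in $t$. For each $\beta>0$, the count $\tau^\beta=\#\{t:b_t>\beta\}$ is therefore a stopping time.

If the buyer purchases the model found at time $t'\le\tau$, its value minus its price is at most $\sum_{t\le t'}(\theta-a(\ell_t))g_t$. Whatever she purchases, (5) bounds her expected utility by
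$$\begin{aligned}
\mathbb E\sum_{t=1}^T\big[A(b_t)g_t-b_tc\big]
&=A(0)W+\int_0^\infty S_{\kappa(\beta)}(\tau^\beta)\,d\beta\\
&\le A(0)W+\int_0^\infty U(\kappa(\beta))\,d\beta\\
&=\sum_jw_j\Big[A(0)+\int_0^\infty(\kappa(\beta)-k_j)_+\,d\beta\Big]\\
&=\sum_jw_j\sup_{b\ge0}\big[A(b)-bk_j\big]\\
&\le\sum_jw_j\big(\theta-\rho(k_j)\big)_+.
\end{aligned}\tag{6}$$
The third line uses (2). The fourth uses that $\kappa$ is nonincreasing. The last follows from the definition of $A$.

**Attaining the bound.** The event $\{\sigma_{j-1}<t\le\sigma_j\}$ lies in $\mathcal F_{t-1}$, and the indices increase. So the buyer can run any initial sequence of stages, using level $k_j$ in stage $j$. If she buys the best model, then by (1) stage $j$ adds $\theta w_j$ to her expected value and
$$a(k_j)w_j+b(k_j)k_jw_j=\rho(k_j)w_j$$
to her expected payment. She thus attains (6) if she runs every stage with $\rho(k_j)<\theta$ and none with $\rho(k_j)>\theta$.

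The strategy in the theorem does this. Indeed, $\rho(k_j)<\theta\le\bar\theta$ implies $k_j\le\rho(k_j)$, by the definition of a price rule.

**Profit.** If $\rho(k_j)\ge k_j$, stage $j$ is bought with probability $D(\rho(k_j))$, at a margin of $w_j(\rho(k_j)-k_j)$. Otherwise $k_j>\rho(k_j)\ge\bar\theta$, and nobody buys it. In both cases it contributes $w_j\pi(\rho(k_j),k_j)$. ∎

**Remark A.1 (Ties).** Suppose that $\mu$ has no atoms, and delete the plans with $b=0$. Then every choice of best responses gives the profit in Theorem 4.4.

To see this, note that $b(\ell)=0$ makes $\rho$ constant beyond $\ell$, which forces $\rho(\ell)\ge\bar\theta$. Types below $\bar\theta$ can therefore still attain (6). Almost every type is a point of differentiability of $V$, so all of its best responses have the same expected metric $z$ and the same expected payment.

A pure best response never uses a level with $a\ge\theta$, because that step and all later ones bring only compute charges. It therefore buys a best model. Equality in (6) for small $\beta$, where $\tau^\beta=\tau$, shows that $\tau$ maximizes some $S_\kappa$. Hence $\tau$ has the least cost among stopping times with $\mathbb E M_\tau=z$, and all best responses have the same cost.

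### A.4 Proof of Theorem 4.6

Fix $c$ and a process-free mechanism. Let $u(\theta,k)$ be the buyer's optimal utility on $B_k$, multiplied by $k/c$. We normalize profits on $B_k$ in the same way, so that $\mathrm{OPT}$ becomes $\Pi(k)$.

**Lemma A.2.** *The function $u$ is nonnegative and jointly convex on $[0,\infty)\times[c,\infty)$, with slopes in $[0,1]$ in its first argument. The normalized profit from type $\theta$ on $B_k$ is at most $(\theta-k)y-u(\theta,k)$, for some subgradient $y\in[0,1]$ of $u(\cdot,k)$ at $\theta$.*

*Proof.* Fix a strategy. Let $y$ be the probability of delivery conditional on $q_1=1$, and let $x_i$ be the expected payment conditional on $q_1=i$. These numbers do not depend on $k$. The strategy's normalized utility is
$$\theta y-x_1-(k/c-1)x_0,\tag{7}$$
which is affine in $(\theta,k)$. Taking the supremum over strategies, including declining, proves the claims about $u$.

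The decision to run the step is independent of $q_1$, so the step is run with probability at least $y$. The normalized total surplus is thus at most $(\theta-k)y$. Subtracting the buyer's utility at her best response gives the profit bound. ∎

By monotonicity, the monopoly price is unique outside a countable set of costs. Let $K\subseteq(0,\bar\theta)$ be the dense set where it is unique. Suppose that it satisfied the concavity inequality for all triples in $K$. It would then extend to a continuous concave function on $(0,\bar\theta)$, and monotonicity would force every monopoly price to agree with this extension. That contradicts the hypothesis.

So there are $k^-<k^0<k^+$ in $K$, with $k^0=\omega k^-+(1-\omega)k^+$, whose monopoly prices satisfy
$$p^0<\omega p^-+(1-\omega)p^+.\tag{8}$$
Fix any $c\in(0,k^-]$. Suppose that the losses of a sequence of process-free mechanisms tend to zero on all three trials. On each trial, with index $k$, (4) gives
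$$V(0)+\int_0^{c/k}\big[\Pi(k)-\pi(p(s),k)\big]\,ds\longrightarrow0.$$
Both terms are nonnegative. The function $\pi(\cdot,k)$ is upper semicontinuous on the compact set $[0,\infty]$ and has a unique maximizer. Hence $V(0)\to0$, and $p(\cdot)$ converges in measure to that maximizer.

By (3), $u(\theta,k^i)\to(\theta-p^i)_+$ for $i\in\{-,0,+\}$ and every $\theta$. Convexity of $u(p^+,\cdot)$ now gives
$$p^+-p^0\le\omega(p^+-p^-),$$
which contradicts (8). ∎

## B Omitted Proofs from Section 5

Every $\rho\in\mathcal R$ has slope between $0$ and $1/k$ at $k$. By the Arzelà–Ascoli theorem, $\mathcal R$ is compact and metrizable under locally uniform convergence on $(0,1]$. For fixed $k$, the map $\rho\mapsto\pi(\rho(k),k)$ is bounded and upper semicontinuous.

### B.1 Proof of Theorem 5.1

Let $\gamma'=\gamma/e$ in part (a) and $\gamma'=\gamma$ in part (b). For $c\in(0,1)$ and $k\in(0,1]$, write $k'=c+(1-c)k$, so that $k'\ge k$. We will construct a random $\rho\in\mathcal R$, depending on $c$, with
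$$\mathbb E\,\pi(\rho(k),k)\ge\gamma'\,\Pi(k')\qquad\text{for all }k\in(0,1].\tag{9}$$

This suffices. Let $c\to0$ along a sequence for which the law of $\rho$ converges weakly. By upper semicontinuity and the continuity of $\Pi$, the limit satisfies $\mathbb E\,\pi(\rho(k),k)\ge\gamma'\Pi(k)$ on $(0,1]$. For $k>1$ the right side is zero. Theorem 4.4 and Proposition 4.2 then give the guarantee on every process.

**Part (a).** Fix $c$, and let $u$ be as in Lemma A.2.

*Step 1: $u$ vanishes on a line.* Payments are nonnegative, so $u(0,c)=0$. The normalized profit on $B_1$ is nonnegative by hypothesis. By Lemma A.2, it is at most $-\int u(\theta,1)\,d\mu$. Since $1$ is in the support of $\mu$, it follows that $u(1,1)=0$. The point $(k,k')$ lies on the segment from $(0,c)$ to $(1,1)$, so convexity gives $u(k,k')=0$.

*Step 2: a bound on the mechanism's profit.* For $m\ge0$, define
$$\psi_k(m)=u(k+m,k'),\qquad r_k(m)=m\,\psi_k'(m+)-\psi_k(m).$$
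The function $\psi$ is jointly convex in $(k,m)$. Moreover, $\psi_k(0)=0$ and $\psi_k$ has slopes in $[0,1]$. Convexity makes $r_k$ nonnegative and nondecreasing.

Apply Lemma A.2 to $B_{k'}$ and use $k'\ge k$. A type $\theta>k$ yields normalized profit at most $r_k(\theta-k)$, and every other type yields at most zero. Hence
$$\int_{\theta>k}r_k(\theta-k)\,d\mu\ge\gamma\,\Pi(k').\tag{10}$$

*Step 3: a random price rule.* Draw $Y$ uniformly from $[0,1]$, and set
$$m_Y(k)=\sup\{m\ge0:\psi_k(m)\le Ym\},\qquad \rho(k)=k+\min\Big\{\frac{m_Y(k)}e,\ 1-k\Big\}.$$
The margin $\rho(k)-k$ is the upper boundary of the convex set
$$\{(k,m):0<k\le1,\ 0\le m\le1-k,\ \psi_k(em)\le Yem\},$$
which contains $(k,0)$ for every $k\in(0,1]$. The margin is therefore concave, and $\rho\in\mathcal R$.

*Step 4: its profit.* For $x>0$, we have $m_Y(k)<x$ exactly when $Y<\psi_k(x)/x$. So $\Pr[m_Y(k)<x]=\psi_k(x)/x$. This function is locally Lipschitz, and differentiating it shows that $m_Y(k)$ has density $r_k(x)/x^2$ on $(0,\infty)$.

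Consider a type $\theta=k+m\le1$ with $m>0$. Whenever $m<m_Y(k)<em$, the price $\rho(k)$ is below $\theta$ and the margin equals $m_Y(k)/e$. Margins are never negative, so
$$\mathbb E\big[(\rho(k)-k)\mathbf 1\{\rho(k)\le\theta\}\big]\ge\frac1e\int_m^{em}\frac{r_k(x)}x\,dx\ge\frac{r_k(m)}e.$$
Integrating over $\theta$ and using (10) gives (9).

**Part (b).** In a deterministic mechanism, every pure strategy has $y\in\{0,1\}$ in (7). Let $\rho_0(k)\in[0,\infty]$ be the infimum of $x_1+(k/c-1)x_0$ over pure strategies with $y=1$. This function is concave on $[c,\infty)$, or identically infinite.

Payments are nonnegative, so $u(\theta,k)=(\theta-\rho_0(k))_+$. By Lemma A.2, the normalized profit on $B_k$ is at most $\pi(\rho_0(k),k)$.

Every mechanism in the lottery has nonpositive profit on $B_1$, and its profit is strictly negative if $\rho_0(1)<1$. Hence $\rho_0(1)\ge1$ almost surely. Define $\rho(k)=\min\{1,\rho_0(k')\}$. This function is concave and nonnegative with $\rho(1)=1$, so it belongs to $\mathcal R$. It satisfies $\pi(\rho(k),k)\ge\pi(\rho_0(k'),k')$. Taking expectations over the lottery gives (9). ∎

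### B.2 Proof of Proposition 5.2

The function $R_{\hat\mu}$ is lower semicontinuous on the compact set $\mathcal R$, so a minimizer $\hat\rho$ exists. We have $|\pi_\mu-\pi_{\hat\mu}|\le\varepsilon$ everywhere, and hence $|R_\mu-R_{\hat\mu}|\le2\varepsilon$. Since $p^*\in\mathcal R$ and $R_\mu(p^*)=0$,
$$R_\mu(\hat\rho)\le R_{\hat\mu}(\hat\rho)+2\varepsilon\le R_{\hat\mu}(p^*)+2\varepsilon\le4\varepsilon.$$
By Proposition 4.2 and Theorem 4.4, the loss on any process is at most $4\varepsilon\sum_jw_j\le4\varepsilon$. ∎

## C Omitted Proofs from Section 6

### C.1 Proof of Proposition 6.1

Let $c=1/(4T)$. The metric starts at $0$ and moves to the absorbing state $1$ at step $t$ with conditional probability $h_t=c(1+1/t)$. Since $\sum_th_t\le1/2$, searching until the first success gives
$$\mathrm{OPT}=U(1)\ge\frac12\sum_{t\le T}(h_t-c)\ge\frac c2\ln T.$$
The tariff in Theorem 4.5 earns $\mathrm{OPT}$.

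A price curve earns profit only from its price $x$ for metric $1$, and only if $0<x\le1$. Before a success, step $t$ is worth $(1-x)h_t-c$ to the buyer. This is negative for all $t$ with $t+1>1/x$. She therefore runs fewer than $1/x$ steps and succeeds with probability at most $2c/x$. The profit is at most $2c$. ∎

### C.2 Proof of Theorem 6.2(a)

Let $\gamma=1/(1+\ln(1/d))$. Draw $\lambda$ with an atom of mass $\gamma$ at $d$ and density $\gamma/\lambda$ on $(d,1]$. Use the price rule $\rho(k)=k+\lambda(1-k)$, whose only plan is $(a,b)=(\lambda,1-\lambda)$.

For $k<1$, write a monopoly price as $p=k+\lambda^*(1-k)$. Then $\lambda^*\in[d,1]$, because $p-k\ge\Pi(k)\ge d(1-k)$. Hence
$$\mathbb E\,\pi(\rho(k),k)\ge D(p)(1-k)\,\mathbb E\big[\lambda\mathbf 1\{\lambda\le\lambda^*\}\big]=D(p)(1-k)\gamma\lambda^*=\gamma\,\Pi(k).$$
The claim follows from Proposition 4.2 and Theorem 4.4. ∎

### C.3 Proofs of Theorem 6.2(b) and Proposition 6.3

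Both proofs use one-step processes whose outcome probabilities are affine in a parameter $\delta$. As in Lemma A.2, the utility of a fixed strategy is then affine in $\delta$. A type's optimal utility is convex in $\delta$, and the slope of her best response is a subgradient.

**Lemma C.1.** *Let $G\ge0$ be convex on an open interval containing $[\delta_0,\delta_1]\subset(0,\infty)$, and let $\gamma>0$ and $C\ge0$. Suppose that for each $\delta\in[\delta_0,\delta_1]$ there is $y\in[0,1]$ with*
$$y\delta-G(\delta)\ge\gamma\delta,\qquad G'_+(\delta)\ge y-C\delta.$$
*Then $\gamma\ln(\delta_1/\delta_0)\le1+C\delta_1$.*

*Proof.* The ratio $G(\delta)/\delta$ lies in $[0,1]$. Almost everywhere, its derivative is $(\delta G'-G)/\delta^2\ge\gamma/\delta-C$. Integrating over $[\delta_0,\delta_1]$ gives the claim. ∎

**Proof of Theorem 6.2(b).** Let $\Lambda=\ln(1/d)$ be large. We may assume that $\gamma\ge1/\Lambda$.

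Consider the trials with success probability $(1+\delta)/2$ for $\delta\in[-1/2,1]$, and measure money in units of $c=1/4$. Running and delivering creates surplus $\delta$ for the low type and $1+2\delta\le3$ for the high type. Let $G(\delta)$ be the low type's optimal utility. At $\delta=-1/2$, neither type can create positive surplus. The profit there is nonnegative, so the high type's optimal utility is zero.

Fix $\delta\in(0,1)$. Let $L$ be the affine utility of the low type's best response at $\delta$, and let $y$ be its delivery probability given success. The high type could use this strategy at $-1/2$, so $L(-1/2)+y/2\le0$. Also $L(\delta)\ge0$. Therefore
$$G'_+(\delta)\ge\frac y{1+2\delta}\ge y-2\delta.$$

An informed platform earns at least $\delta$ by charging the low type's expected value. The guarantee thus requires
$$(1-d)\big(y\delta-G(\delta)\big)+3d\ge\gamma\delta.$$
On $[3d\Lambda^2,1/\Lambda]$, this gives $y\delta-G(\delta)\ge(\gamma-\Lambda^{-2})\delta$. By Lemma C.1,
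$$(\gamma-\Lambda^{-2})\big(\Lambda-\ln(3\Lambda^3)\big)\le1+2/\Lambda.$$
Hence $\gamma\le(1+o(1))/\Lambda$. ∎

**Proof of Proposition 6.3.** Let $c=2$. Type 1 values the low, middle and high metrics at $(0,6,8)$, and type 2 values them at $(0,2,16)$. For $\delta\in[-1,1]$, let the middle metric have probability $(1+\delta)/4$ and the high metric have probability $(1-\delta)/16$. Running and delivering creates surplus $\delta$ for type 1 and $-(1+\delta)/2$ for type 2.

Suppose that a mechanism guarantees a fraction $\gamma>0$. Let $G(\delta)$ be type 1's optimal utility, and fix $\delta\in(0,1/2]$. An informed platform earns $\delta/2$ by charging type 1's expected value, an offer that type 2 declines. No mechanism makes a profit from type 2. So the profit from type 1 must be at least $\gamma\delta$.

Under type 1's best response, let $y$ be the probability that the step is run. Let $y'\le y$ be the probability of delivery given the high metric. Her expected value from the high metric is $(1-\delta)/2\ge1/4$, so
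$$y\delta-\tfrac14(y-y')-G(\delta)\ge\gamma\delta.$$
In particular, $y\delta-G(\delta)\ge\gamma\delta$ and $y'\ge y-4\delta$.

Let $L$ be type 1's affine utility from this strategy. At parameter $-1$, the middle metric never occurs and the high metric has probability $1/8$. Type 2 would therefore obtain $L(-1)+y'$ from the strategy. Neither type creates positive surplus at $-1$, so nonnegative profit forces $L(-1)+y'\le0$. Since $L(\delta)\ge0$,
$$G'_+(\delta)\ge\frac{y'}{1+\delta}\ge y-5\delta.$$
Lemma C.1, with $\delta_1=1/2$ and $\delta_0\to0$, gives a contradiction. ∎
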